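\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Bounds on the Steady State Error of Distributed ADMM in Presence of Node Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed Alternating Direction Method of Multipliers (ADMM) lets a network of agents minimize a sum of private objectives by exchanging estimates. When the estimates carry additive random error, the iterates keep fluctuating around the solution. Majzoobi, Lahouti and Shah-Mansouri bounded the mean squared steady state error through the linear rate of the noiseless method, which requires smoothness and deteriorates on poorly connected networks. We remove both restrictions and find the size of the worst case. For $N$ nodes, $E$ links, dimension $n$, penalty $c$, noise variance $\sigma^2$ and $m$-strongly convex objectives, the error is at most $cn\sigma^2(E+N/4)/m$. On every network it can come arbitrarily close to $c(n-1)\sigma^2E/m$ or exceed it. For Gaussian noise and minimum degree at least $20$ the term $N/4$ can be deleted, which gives the optimal constant. For objectives with Lipschitz gradients we refine the bound through return probabilities of the random walk on the network. The refinement is within a factor $4$ of optimal on every vertex-transitive network, for all penalties and condition numbers.
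\end{abstract}

\begin{IEEEkeywords}
ADMM, consensus optimization, node error, steady state error, worst-case analysis.
\end{IEEEkeywords}

\section{Introduction}

Estimation, learning and control tasks are often shared among devices that hold their own data and talk only to their neighbors. Many of these tasks take the form of the consensus problem
\begin{equation}\label{eq:prob}
\min_{\tilde x\in\R^n}\ \sum_{i=1}^N f_i(\tilde x),
\end{equation}
where the convex function $f_i$ is known to node $i$ alone. ADMM \cite{boyd} yields a fully decentralized method for \eqref{eq:prob}. Shi et al.\ \cite{shi} proved that it converges linearly when the $f_i$ are smooth and strongly convex.

In practice the messages are perturbed, for example by dithered quantization. Least squares estimation and averaging by ADMM under noise are analyzed in \cite{schizas,erseghe,zhuchen}. Deterministic quantization is treated in \cite{zhuhong} and arbitrary erroneous updates in \cite{li}, and modified algorithms that tolerate errors are designed in \cite{carnevale,han}. The work closest to ours is that of Majzoobi, Lahouti and Shah-Mansouri \cite{mls}. They bound the mean squared steady state error of the unmodified algorithm from above and below, for i.i.d.\ node errors and general smooth strongly convex objectives. To our knowledge these are still the best bounds for this model. The upper bound contains the reciprocal of the contraction margin of \cite{shi}, so it grows without limit with the Lipschitz constant and as the spectral gap closes. Sharper results exist for other methods. The disagreement of noisy linear averaging is expressed by hitting times in \cite{jo}, the worst-case noise amplification of gradient descent is found in \cite{mrj}, and the stationary bias and variance of stochastic gradient methods are expanded in the step size in \cite{ddb,vmd}.

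In this work we study the worst case of the model of \cite{mls}. We prove an upper bound that needs no smoothness and involves no spectral quantity, and a lower bound that matches it up to a factor $\frac{n}{n-1}(1+\frac{N}{4E})$ on every network. For Gaussian errors and minimum degree at least $20$, only the factor $\frac n{n-1}$ remains. We then quantify how much a known Lipschitz constant helps, and show that this is where the finer topology enters.

Several of our tools are borrowed. The energy identity is the one behind the standard convergence proofs \cite{boyd,shi}. We view the iterates as a Markov chain, as in \cite{ddb,vmd}; convergence in law of random averaged iterations is studied in \cite{hls}. The use of sector and cyclic monotonicity inequalities is familiar from \cite{lrp}. The sharp constants come from two further observations. A node's own error cancels from its next update, and a cone constraint turns zero mean noise into a lasting bias.

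Section \ref{sec:pre} describes the model and recalls the known bounds. Section \ref{sec:main} states our results, Section \ref{sec:num} evaluates them on examples, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

The network is a connected simple graph with $N\ge2$ nodes and $E$ links. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\in[d_{\min},d_{\max}]$. Let $A$ be the adjacency matrix, $W=\mathrm{diag}(d_i)$ and $L_\pm=W\pm A$. These matrices act blockwise on $x=(x_1,\dots,x_N)\in(\R^n)^N$. We write $\|x\|_B^2=\ip{x}{Bx}$ and $f(x)=\sum_if_i(x_i)$. The vector $x^*$ consists of $N$ copies of the solution $\tilde x^*$ of \eqref{eq:prob}.

\begin{algorithm}[t]
\caption{Distributed ADMM with node error \cite[Algorithm 2]{mls}}\label{alg}
Fix $c>0$ and set $\hat x_i^0=\alpha_i^0=0$. For $k=1,2,\dots$, each node $i$ does the following.
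\begin{enumerate}
\item Find $x_i^k$ with $0\in\partial f_i(x_i^k)+\alpha_i^{k-1}+2cd_ix_i^k-c\big(d_i\hat x_i^{k-1}+\sum_{j\in\mathcal N_i}\hat x_j^{k-1}\big)$.
\item Broadcast $\hat x_i^k=x_i^k+e_i^k$.
\item Set $\alpha_i^k=\alpha_i^{k-1}+c\big(d_i\hat x_i^k-\sum_{j\in\mathcal N_i}\hat x_j^k\big)$.
\end{enumerate}
\end{algorithm}

We study Algorithm \ref{alg}. Throughout, the scalar entries of the errors $e_i^k$ are i.i.d.\ over nodes, coordinates and iterations, with mean zero and variance $\sigma^2\in(0,\infty)$. The quantity of interest is
\[
\MSE=\lim_{k\to\infty}\E\|x^k-x^*\|^2 .
\]

\begin{assum}\label{as:sc}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is closed and $m$-strongly convex, with $m>0$. The interiors of the domains of the $f_i$ have a common point.
\end{assum}

\begin{assum}\label{as:sm}
Each $f_i$ is differentiable on $\R^n$ with an $M_i$-Lipschitz gradient. We put $M=\max_iM_i$.
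\end{assum}

Assumption \ref{as:sc} allows nonsmooth regularizers and constraints. The known bounds need both assumptions.

\begin{theo}\label{th:old}
Let Assumptions \ref{as:sc} and \ref{as:sm} hold. Let $\lambda_+$ be the largest eigenvalue of $L_+$ and $\lambda_2$ the smallest positive eigenvalue of $L_-$. For $\mu>1$ put
\[
\delta=\min\Big\{\frac{(\mu-1)\lambda_2}{\mu\lambda_+},\ \frac{2m}{c\lambda_++\mu M^2/(c\lambda_2)}\Big\}.
\]
Then
\begin{equation}\label{eq:old}
\frac{8c^2nE\sigma^2}{(M+2cd_{\max})^2}\le\MSE\le\frac{4+3\delta}{\delta(m+2cd_{\min})}\,2cnE\sigma^2 .
\end{equation}
\end{theo}
\begin{IEEEproof}
See \cite[Theorems 2 and 3]{mls}. We use this result only for comparison.
\end{IEEEproof}

\section{Worst Case of Distributed ADMM in Presence of Node Error}\label{sec:main}

We first check that the steady state is well defined without smoothness.

\begin{prop}\label{pr:exist}
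Under Assumption \ref{as:sc}, the limit defining $\MSE$ exists and is finite.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{ap:exist}.
\end{IEEEproof}

Our main result is the following upper bound.

\begin{theo}\label{th:up}
Under Assumption \ref{as:sc}, for every network and every $c>0$,
\begin{equation}\label{eq:up}
\MSE\le\frac{cn\sigma^2}{m}\Big(E+\frac N4\Big).
\end{equation}
If the errors are Gaussian and $N_0$ is the number of nodes of degree less than $20$, then also
\begin{equation}\label{eq:gauss}
\MSE\le\frac{cn\sigma^2}{m}\,(E+N_0).
\end{equation}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{ap:up}.
\end{IEEEproof}

\begin{corol}\label{co:cmp}
Whenever Theorem \ref{th:old} applies, the bound \eqref{eq:up} is less than half of the upper bound in \eqref{eq:old}.
\end{corol}
\begin{IEEEproof}
Put $y=c\lambda_+$. Since $\lambda_2\le\lambda_+$, $2d_{\min}\le\lambda_+$ and $m\le M$,
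\[
\frac1{\delta(m+2cd_{\min})}\ge\frac{y^2+M^2}{2m\,y(y+M)}\ge\frac2{5m}.
\]
So the upper bound in \eqref{eq:old} is at least $\frac{16}5cnE\sigma^2/m$, whereas $E+N/4\le\frac32E$.
\end{IEEEproof}

The gain is unbounded in general, as Section \ref{sec:num} shows. The next theorem shows that little room is left.

\begin{theo}\label{th:cone}
Fix any network, any error law, $c,m>0$ and $n\ge2$. For $0<\varepsilon<1$, let every $f_i$ equal $\frac m2\|\cdot\|^2$ on the cone $\{(a,v)\in\R\times\R^{n-1}:\|v\|\le\varepsilon a\}$ and $+\infty$ elsewhere. Then Assumption \ref{as:sc} holds and, as $\varepsilon\to0$,
\begin{equation}\label{eq:cone}
\MSE\ge\frac{c(n-1)\sigma^2E}{m}-O(\sqrt\varepsilon).
\end{equation}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{ap:cone}.
\end{IEEEproof}

\begin{remark}
By Theorems \ref{th:up} and \ref{th:cone}, the worst case under Assumption \ref{as:sc} is $cnE\sigma^2/m$ times a number between $1-1/n$ and $1+1/(2\bar d)$, where $\bar d=2E/N$ is the average degree. For Gaussian errors and $d_{\min}\ge20$ we obtain the exact value
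\[
\sup_{n,\,f_1,\dots,f_N}\frac{\MSE}{n\sigma^2}=\frac{cE}{m}.
\]
By Theorem \ref{th:sharp}(c) below, the value is the same if only smooth objectives are admitted. Informally, the noise in $v$ presses the iterates against the wall of the cone. The reaction pushes them along the axis, where only the curvature $m$ resists.
\end{remark}

We now ask how much a known Lipschitz constant helps. Choose vectors $\phi_1,\dots,\phi_N\in\R^N$, orthonormal for $\|\cdot\|_W$, with $L_-\phi_j=\nu_jW\phi_j$. The numbers $0=\nu_1<\nu_2\le\dots\le\nu_N\le2$ are the eigenvalues of the normalized Laplacian. For $t>0$ define
\begin{equation}\label{eq:R}
R(t)=\sum_{j=1}^Nw_j\frac{t}{t+\nu_j},\qquad w_j=\sum_id_i^2\phi_j(i)^2 .
\end{equation}
Equivalently, $R(t)=\sum_id_ip_i$, where $p_i$ is the probability that the simple random walk from $i$ is at $i$ at an independent time taking the value $s\ge0$ with probability $t(1+t)^{-s-1}$. Taking the traces of $W$ and $L_-$ gives
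\begin{equation}\label{eq:tr}
\sum_jw_j=\sum_jw_j\nu_j=2E .
\end{equation}
Hence $2Et/(1+t)\le R(t)\le2E$, the first inequality being Jensen's. The function $R$ describes a family of quadratic problems, which will serve as a reference.

\begin{prop}\label{pr:quad}
If $f_i=\frac12tcd_i\|\cdot\|^2$ for all $i$, then $\lim_k\E\|x^k\|_W^2=n\sigma^2Q(t)/t$, where
\[
Q(t)=\sum_jw_j\frac{t\,(3\nu_j^2-8\nu_j+8+t\nu_j)}{(t+\nu_j)(2t+8-3\nu_j)}.
\]
Moreover, $\frac12R(t)\le Q(t)\le2R(t)$.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{ap:quad}.
\end{IEEEproof}

\begin{remark}
Some degree condition is needed for the bound $cnE\sigma^2/m$. On a $d$-regular network $\sum_jw_j\nu_j^2=N(d+1)$, so $Q(t)=E+N(7-d)/(4t)+O(t^{-2})$ as $t\to\infty$. The objectives $\frac m2\|\cdot\|^2$ have $\MSE=cn\sigma^2Q(\frac m{cd})/m$. This exceeds $cnE\sigma^2/m$ when $d\le6$ and $c$ is small.
\end{remark}

\begin{theo}\label{th:smooth}
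Let Assumptions \ref{as:sc} and \ref{as:sm} hold, and let $t$ satisfy $m+M_i\le2tcd_i$ for all $i$. Then
\begin{equation}\label{eq:smooth}
\frac{n\sigma^2R(t)}{8td_{\max}}\le\MSE\le\frac{cn\sigma^2R(t)}{m}\Big(1-\frac m{2tcd_{\min}}\Big)^{-1}.
\end{equation}
In particular,
\begin{equation}\label{eq:smooth2}
\MSE\le\Big(\frac1m+\frac1M\Big)cn\sigma^2R\Big(\frac{m+M}{2cd_{\min}}\Big).
\end{equation}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{ap:smooth}.
\end{IEEEproof}

On a $d$-regular network with $t=(m+M)/(2cd)$, the quadratics of Proposition \ref{pr:quad} attain the lower bound within a factor $16$. That bound has order $c$ as $c\to0$, while the lower bound in \eqref{eq:old} has order $c^2$. The following theorem concerns the tightness of the upper bounds.

\begin{theo}\label{th:sharp}
Fix the network, the error law, $c$, $m$ and $M_1,\dots,M_N$. Let $\mathcal W$ be the supremum of $\MSE/(n\sigma^2)$ over all $n$ and all objectives satisfying Assumptions \ref{as:sc} and \ref{as:sm} with these constants.
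\begin{enumerate}
\item[(a)] If the network is vertex-transitive of degree $d$ and all $M_i=M\ge m$, then
\[
\mathcal W\ge\frac14\Big(\frac1m+\frac1M\Big)cR\Big(\frac{m+M}{2cd}\Big).
\]
\item[(b)] On any network, if $M_i=2tcd_i-m>m$ for all $i$, then
\[
\mathcal W\ge\frac{cR(t)}{4m}\Big(1-\frac{Nm}{2tcd_{\min}}\Big).
\]
\item[(c)] On any network, if all $M_i=M$, then $\lim_{M\to\infty}\mathcal W\ge cE/m$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
See Appendix \ref{ap:sharp}.
\end{IEEEproof}

Thus \eqref{eq:smooth2} is optimal within a factor $4$ for all $c,m,M$ on rings, tori, hypercubes and complete graphs. The upper bound in \eqref{eq:smooth} is optimal within a factor tending to $4$ on every network as $m\to0$.

\begin{remark}
Strong convexity cannot simply be dropped. If all $f_i=0$, summing Step 1 over the nodes gives $\sum_id_ix_i^{k+1}=\sum_id_i(x_i^k+e_i^k)$ for $k\ge1$. This is a random walk, which is almost surely unbounded even when the errors are bounded. In particular, the boundedness statement for merely convex objectives in \cite[Theorem 4]{mls} needs further hypotheses.
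\end{remark}

\section{Numerical Evaluation}\label{sec:num}

Table \ref{tab} compares the bounds for $N=100$, $m=1$ and $M=10$, values also used in \cite{mls}. The entries are rounded evaluations of the formulas, with $\mu$ optimized in \eqref{eq:old}. They are not simulations.

\begin{table}[h]
\centering
\caption{Bounds on the worst-case value of $\MSE/(n\sigma^2)$}\label{tab}
\begin{tabular}{lc|ccc|c}
\hline
Network & $c$ & Upper \eqref{eq:old} & Upper \eqref{eq:up} & Upper \eqref{eq:smooth2} & Lower, Theorem \ref{th:sharp}(a)\\
\hline
Ring & $1$ & $2.2\times10^6$ & $125$ & $167$ & $42$\\
Ring & $100$ & $2.3\times10^5$ & $12500$ & $2562$ & $641$\\
Complete & $1$ & $2.0\times10^4$ & $4975$ & $671$ & $168$\\
\hline
\end{tabular}
\end{table}

The difference grows with the network when $c,m,M$ are fixed. On the ring $\delta=O(N^{-2})$, so the upper bound in \eqref{eq:old} has order at least $N^3$, while \eqref{eq:up} is $O(N)$. On the complete graph it has order at least $N^2$, by Corollary \ref{co:cmp}. There $d=N-1$ and $R(t)\le d(1+Nt)$, so \eqref{eq:smooth2} is again $O(N)$.

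For gradient descent with step size $1/M$, the flattest quadratic $\frac m2\|\cdot\|^2$ is a worst case \cite{mrj}. For ADMM this is far from true. Take the complete graph, $c=M/d$ and $\kappa=M/m$. By Proposition \ref{pr:quad}, this quadratic has $\MSE/(n\sigma^2)\le2(\kappa+N)$. By Theorem \ref{th:sharp}(a), $\mathcal W\ge\kappa N/12$.

\section{Conclusions}\label{sec:con}

Over strongly convex objectives, the worst-case steady state error of noisy distributed ADMM is essentially $cnE\sigma^2/m$, whatever the spectral gap. The constant is exact for Gaussian errors and minimum degree at least $20$. A bound on the curvature replaces the number of links by a weighted sum of return probabilities. We have not determined the exact constant for smaller degrees, for other error laws, or in a fixed dimension. For a common finite Lipschitz constant, we also do not claim that \eqref{eq:smooth2} is tight within an absolute factor on networks that are not vertex-transitive.

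\appendices

\section{Proof of Proposition \ref{pr:exist}}\label{ap:exist}

We first set up the notation used in all the proofs. By the sum rule for subdifferentials, there are $g_i^*\in\partial f_i(\tilde x^*)$ with $\sum_ig_i^*=0$. Replace $f_i$ by $f_i(\tilde x^*+\cdot)-\ip{g_i^*}{\cdot}$, and $(x^k,\hat x^k,\alpha^k)$ by $(x^k-x^*,\hat x^k-x^*,\alpha^k+g^*)$. This alters only the initial condition. We may therefore assume $x^*=0$ and $0\in\partial f(0)$, so that
\begin{equation}\label{eq:sc}
\ip gx\ge m\|x\|^2\qquad\text{for }g\in\partial f(x).
\end{equation}
The blocks of $\alpha^k$ sum to zero, so we can write $\alpha^k=cL_-q^k$. The algorithm becomes $g^k\in\partial f(x^k)$ together with the linear relations
\begin{equation}\label{eq:lin}
\begin{gathered}
g^k+cL_-(q^{k-1}+x^k)+cL_+(x^k-\hat x^{k-1})=0,\\
\hat x^k=x^k+e^k,\qquad q^k=q^{k-1}+\hat x^k .
\end{gathered}
\end{equation}
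For a state $u=(\hat x,q)$ put $|u|^2=\frac c2(\|\hat x\|_{L_+}^2+\|q\|_{L_-}^2)$, and identify states at distance zero. Then $x^k$ and $g^k$ are Lipschitz functions of $u^{k-1}$, and
\[
u^k=Tu^{k-1}+(e^k,e^k),\qquad Tu^{k-1}:=(x^k,q^{k-1}+x^k).
\]
Here $T0=0$ and $\E|(e^k,e^k)|^2=2cnE\sigma^2$. The inner product of the first relation in \eqref{eq:lin} with $x^k$ gives
\begin{equation}\label{eq:en}
\Psi(u^{k-1}):=|u^{k-1}|^2-|Tu^{k-1}|^2=\ip{g^k}{x^k}+\frac c2\|x^k\|_{L_-}^2+\frac c2\|x^k-\hat x^{k-1}\|_{L_+}^2 .
\end{equation}
This computation uses only \eqref{eq:lin}. It therefore applies to the difference of any two solutions of \eqref{eq:lin} with the same errors, and yields
\begin{equation}\label{eq:inc}
\sum_{k=1}^K\ip{g^k-g'^k}{x^k-x'^k}\le|u^0-u'^0|^2 .
\end{equation}
Since $\partial f$ is monotone, it also shows that $T$ is nonexpansive.

\emph{An invariant law.} Suppose $\Psi(u)=0$. By \eqref{eq:sc} and \eqref{eq:en}, the next iterate is $0$, $L_+\hat x=0$, and $g=-cL_-q\in\partial f(0)$ has blocks summing to zero. Let $B$ be a closed ball with center $z$ and radius $\rho$ in the interior of all the domains. Then $\max_Bf_i\ge f_i(0)+\ip{g_i}{z}+\rho\|g_i\|$, and summing over $i$ bounds $g$. So the zero set of $\Psi$ is bounded.

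By compactness, there are $r,\eta>0$ such that $|Tu|\le r-\eta$ when $|u|=r$. Comparing $u$ with $ru/|u|$ gives $|Tu|\le|u|-\eta$ for $|u|\ge r$. Hence $\Psi(u)\ge\eta(|u|-r)$ for all $u$. On the other hand, telescoping gives
\[
\sum_{k=0}^{K-1}\E\Psi(u^k)\le|u^0|^2+2cnE\sigma^2K .
\]
The time-averaged laws of $u^k$ are thus tight. Since $T$ is continuous, any weak limit $\pi$ is invariant (Krylov--Bogoliubov). Since $\Psi$ is continuous and nonnegative, $\int\Psi\,d\pi<\infty$. We call the chain with marginal $\pi$, indexed by $k\in\mathbb Z$, the \emph{stationary run}. Along it $|u^k|$, $\|x^k\|^2$ and $\ip{g^k}{x^k}$ are integrable.

\emph{Convergence.} Let $x^k$ start from any fixed state, and let $x'^k$ be a stationary run with the same errors for $k\ge1$. By \eqref{eq:inc},
\[
m\sum_{k\ge1}\|x^k-x'^k\|^2\le|u^0-u'^0|^2 .
\]
So $x^k$ converges in law to $x'^1$, and $\liminf\E\|x^k\|^2\ge\E\|x'^1\|^2$. The event $F=\{|u'^0|\le b\}$ is independent of $x^k$, and the last display shows that $\E[1_F\|x^k-x'^k\|^2]\to0$. Therefore $\Pr(F)\limsup\E\|x^k\|^2\le\E\|x'^1\|^2$. Letting $b\to\infty$ shows that $\MSE$ exists and equals the second moment of the stationary run, whatever the initial state. \hfill$\blacksquare$

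\section{Proof of Theorem \ref{th:up}}\label{ap:up}

We work with the stationary run. The following fact is proved by truncating both variables at $\pm b$ and using dominated convergence.
\begin{equation}\label{eq:cob}
\text{If real $Y,Y'$ have the same law and $Y-Y'$ is integrable, then $\E[Y-Y']=0$.}
\end{equation}
Applied to $|u^k|^2$ and $|u^{k-1}|^2$, it gives $\E\Psi(u^{k-1})=2cnE\sigma^2$.

Put $S^k=Ae^k$. By \eqref{eq:lin},
\begin{equation}\label{eq:s}
s^k:=g^k+2cWx^k=cL_+\hat x^{k-1}-cL_-q^{k-1}=r^k+2cS^{k-1},
\end{equation}
where $r^k=2cAx^{k-1}-cL_-q^{k-2}$ is a function of $u^{k-2}$. Let $\Phi_i$ be the convex conjugate of $f_i+cd_i\|\cdot\|^2$. Its gradient is $1/(2cd_i)$-Lipschitz, and $x_i^k=\nabla\Phi_i(s_i^k)$. Since $S_i^{k-1}$ involves only the neighbors of $i$, the iterate $x_i^k$ is independent of $e_i^{k-1}$. Define
\[
\Delta^k=x^k-x^{k-1},\qquad\Gamma_i=\E\ip{x_i^k}{S_i^{k-1}},\qquad D=\tfrac12\E\|x^k\|_{L_-}^2+\tfrac12\E\|\Delta^k\|_{L_+}^2 .
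\]
By the independence just noted, and that of $x^{k-1}$ and $e^{k-1}$,
\[
\E\|x^k-\hat x^{k-1}\|_{L_+}^2=\E\|\Delta^k\|_{L_+}^2-2\sum_i\Gamma_i+2nE\sigma^2 .
\]
Taking expectations in \eqref{eq:en} and using \eqref{eq:sc}, we get
\begin{equation}\label{eq:bal}
m\,\MSE\le\E\ip{g^k}{x^k}=c\Big(nE\sigma^2+\sum_i\Gamma_i-D\Big).
\end{equation}

\emph{General errors.} Let $y=x^k-\E[x^k\mid u^{k-2}]$. Since $x^{k-1}$ is a function of $u^{k-2}$,
\[
D\ge\tfrac12\E\|y\|_{L_-}^2+\tfrac12\E\|y\|_{L_+}^2=\sum_id_i\E\|y_i\|^2 .
\]
Also $\E\|S_i^{k-1}\|^2=nd_i\sigma^2$, so
\[
\Gamma_i=\E\ip{y_i}{S_i^{k-1}}\le d_i\E\|y_i\|^2+n\sigma^2/4 .
\]
Thus $\sum_i\Gamma_i-D\le nN\sigma^2/4$, which proves \eqref{eq:up}.

\emph{Gaussian errors.} We have $\Gamma_i=\E\ip{\nabla\Phi_i(r_i^k+2cS_i^{k-1})-\nabla\Phi_i(r_i^k)}{S_i^{k-1}}$. Monotonicity and the Lipschitz bound give $0\le\Gamma_i\le n\sigma^2$. We claim that
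\begin{equation}\label{eq:key}
\sum_i\big(\sqrt{d_i+5}-2\big)\Gamma_i\le3D .
\end{equation}
All the coefficients are positive, and they are at least $3$ when $d_i\ge20$. So \eqref{eq:key} implies $\sum_i\Gamma_i-D\le nN_0\sigma^2$, and \eqref{eq:gauss} follows from \eqref{eq:bal}.

To prove the claim, put $b=L_+\Delta^k-L_-x^k$. For any error law, \eqref{eq:s} gives
\begin{equation}\label{eq:ds}
s^{k+1}-s^k=cb+c\,(2Ae^k-L_+e^{k-1}).
\end{equation}
Let $\tilde s=s^{k+1}-cb$ and $\Phi(s)=\sum_i\Phi_i(s_i)$. We bound $\E[\Phi(\tilde s)-\Phi(s^k)]$ from both sides. Every argument of $\Phi$ below differs from $s^k$ by a square integrable vector, and $\nabla\Phi(s^k)=x^k$ is square integrable. Hence all the differences that occur are integrable.

By \eqref{eq:s} and \eqref{eq:ds},
\[
\tilde s_i=r_i^k+c\,(S_i^{k-1}-d_ie_i^{k-1}+2S_i^k).
\]
The bracket is a centered Gaussian vector, independent of $r_i^k$, with covariance $d_i(d_i+5)\sigma^2I$. So $\tilde s_i$ has the same law as
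\[
r_i^k+c\sqrt{d_i+5}\,S_i^{k-1}=s_i^k+c\big(\sqrt{d_i+5}-2\big)S_i^{k-1}.
\]
By \eqref{eq:cob} and the tangent inequality for $\Phi_i$ at $s_i^k$,
\begin{equation}\label{eq:below}
\E[\Phi(\tilde s)-\Phi(s^k)]\ge c\sum_i\big(\sqrt{d_i+5}-2\big)\Gamma_i .
\end{equation}
In the other direction, $\E[\Phi(s^{k+1})-\Phi(s^k)]=0$ by \eqref{eq:cob}. The quadratic upper bound for $\Phi$ at $s^{k+1}$ then gives
\begin{equation}\label{eq:above}
\E[\Phi(\tilde s)-\Phi(s^k)]\le-c\,\E\ip{x^{k+1}}{b}+\frac c4\,\E\|b\|_{W^{-1}}^2 .
\end{equation}
By stationarity, $\E\ip{x^k}{L_+\Delta^k}=\frac12\E\|\Delta^k\|_{L_+}^2$. The Cauchy--Schwarz inequality now yields
\begin{align*}
-\E\ip{x^{k+1}}{b}&=-\E\ip{\Delta^{k+1}}{L_+\Delta^k}-\tfrac12\E\|\Delta^k\|_{L_+}^2+\E\ip{x^{k+1}}{L_-x^k}\\
&\le\tfrac12\E\|\Delta^k\|_{L_+}^2+\E\|x^k\|_{L_-}^2\le2D .
\end{align*}
Finally, since $L_++L_-=2W$, every $z$ satisfies
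\[
\ip zb\le\sqrt2\,\|z\|_W\big(\|\Delta^k\|_{L_+}^2+\|x^k\|_{L_-}^2\big)^{1/2}.
\]
Taking $z=W^{-1}b$ gives $\E\|b\|_{W^{-1}}^2\le4D$. So the right side of \eqref{eq:above} is at most $3cD$. Together with \eqref{eq:below}, this proves \eqref{eq:key}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:cone}}\label{ap:cone}

The cone has nonempty interior, $x^*=0$ and $0\in\partial f(0)$. A normal vector to a convex cone at a point is orthogonal to that point, so $\ip{g^k}{x^k}=m\|x^k\|^2$. We use the stationary run. By Theorem \ref{th:up}, $\E\|x^k\|^2$ is bounded uniformly in $\varepsilon$. The constants implied below are independent of $\varepsilon$ and of the integer $J\ge1$.

By \eqref{eq:s} and \eqref{eq:ds}, $g^j-g^0$ is square integrable. The conjugate $f^*$ is finite and $x^j=\nabla f^*(g^j)$, so
\[
\ip{x^j}{g^0-g^j}\le f^*(g^0)-f^*(g^j)\le\ip{x^0}{g^0-g^j}.
\]
The middle term has mean zero by \eqref{eq:cob}. Hence $\E\ip{g^0}{x^j}\le m\,\MSE$. With $X=\sum_{j=1}^Jx^j$ and $Z=\sum_{j=1}^Je^j$, it follows that
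\begin{equation}\label{eq:cyc}
Jm\,\MSE\ge\E\ip{g^0}{X}.
\end{equation}
By \eqref{eq:lin}, $g^0=-cL_-q^0-cL_+(\hat x^0-\hat x^{-1})+2cWe^0$. Shifting time, we find
\begin{align*}
\E\ip{L_+(\hat x^0-\hat x^{-1})}{X}&=\E\ip{L_+\hat x^0}{x^1-x^{J+1}}=O(1),\\
\E\ip{We^0}{X}&=\E\Big\langle W\sum_{j=1}^Je^{-j},\,x^0\Big\rangle=O(\sqrt J).
\end{align*}
In particular, $\ip{L_-q^0}{X}$ is integrable. By independence, $\ip{L_-q^0}{Z}$ is integrable with mean zero. Since $q^J=q^0+X+Z$, applying \eqref{eq:cob} to $\|q^J\|_{L_-}^2$ and $\|q^0\|_{L_-}^2$ gives
\[
-\E\ip{L_-q^0}{X}=\tfrac12\E\|X+Z\|_{L_-}^2 .
\]
We bound the right side from below by keeping only the last $n-1$ coordinates of each block. On these coordinates $\E\|Z\|_{L_-}^2$ equals $2(n-1)E\sigma^2J$, and the cone constraint makes the root mean square of $X$ at most $O(\varepsilon J)$. Substituting in \eqref{eq:cyc},
\[
m\,\MSE\ge c(n-1)E\sigma^2-O(\varepsilon\sqrt J)-O(1/\sqrt J).
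\]
The choice $J=\lceil1/\varepsilon\rceil$ proves \eqref{eq:cone}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{pr:quad}}\label{ap:quad}

Put $x_{(j)}=\sum_id_i\phi_j(i)x_i$, and likewise for $\hat x$, $q$ and $e$. Put $g_{(j)}=\sum_i\phi_j(i)g_i$. Since $\sum_j\phi_j\phi_j^T=W^{-1}$,
\begin{equation}\label{eq:pars}
\|x\|_W^2=\sum_j\|x_{(j)}\|^2,\quad\|g\|_{W^{-1}}^2=\sum_j\|g_{(j)}\|^2,\quad\ip gx=\sum_j\ip{g_{(j)}}{x_{(j)}} .
\end{equation}
For any objectives, the $j$th components satisfy \eqref{eq:lin} with $L_-$ and $L_+$ replaced by $\nu_j$ and $2-\nu_j$. Also $\E\|e_{(j)}^k\|^2=n\sigma^2w_j$.

In the present case $g_{(j)}=tc\,x_{(j)}$. Dropping the index $j$, we obtain
\[
t\hat x^k+\nu q^k+(2-\nu)(\hat x^k-\hat x^{k-1})=(t+2)e^k .
\]
For $\nu>0$ this is the stable autoregression $q^k=a_1q^{k-1}+a_2q^{k-2}+e^k$, with
\[
a_1=\frac{t+4-2\nu}{t+2},\qquad a_2=-\frac{2-\nu}{t+2}.
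\]
Per unit of input variance, the Yule--Walker equations give the limiting variance $(1-a_2)/[(1+a_2)((1-a_2)^2-a_1^2)]$. The lag one correlation is $a_1/(1-a_2)$. So $\hat x^k=q^k-q^{k-1}$ has limiting variance
\[
\frac2{(1+a_2)(1+a_1-a_2)}=\frac{2(t+2)^2}{P},\qquad P=(t+\nu)(2t+8-3\nu).
\]
For $\nu=0$ the recursion is $\hat x^k=\frac2{t+2}\hat x^{k-1}+e^k$, and the same formula holds. Subtracting the variance of $e^k$ leaves $V=(3\nu^2-8\nu+8+t\nu)/P$ for $x^k$. By \eqref{eq:pars}, this proves the formula for $Q$.

The inequality $V\le2/(t+\nu)$ is equivalent to $(3\nu+4)(\nu-2)+t(\nu-4)\le0$, which holds on $[0,2]$. Hence $Q\le2R$. For the other bound, put $\rho=\nu-1\in[-1,1]$, $P_0=(t+1)(2t+5)$ and $\theta=2t/P_0<1$. Then $P=P_0+\rho(2-t-3\rho)$, so $\theta\rho P\le2t\rho+5\rho^2$. Consequently,
\[
2V-\frac1{t+\nu}=\frac{1-\rho+6\rho^2+2t\rho}{P}\ge\theta\rho .
\]
Multiply by $tw_j$ and sum over $j$. The right side sums to zero by \eqref{eq:tr}, so $2Q\ge R$. \hfill$\blacksquare$

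\section{Proof of Theorem \ref{th:smooth}}\label{ap:smooth}

Put $h_i=tcd_i$. The gradient of $f_i$ is $(2h_i-m)$-Lipschitz. The standard inequality for smooth strongly convex functions \cite[Theorem 2.1.12]{nesterov}, applied at the points $x_i$ and $0$, reads
\begin{equation}\label{eq:sec}
m\Big(1-\frac m{2h_i}\Big)\|x_i\|^2\le\ip{g_i}{x_i}-\frac{\|g_i\|^2}{2h_i},\qquad g_i=\nabla f_i(x_i).
\end{equation}

\emph{Upper bound.} In the stationary run $g^k$ is now square integrable, and hence so is $u^k$, by \eqref{eq:lin}. Apply \eqref{eq:en} to the $j$th components defined in Appendix \ref{ap:quad}, take expectations and drop the last term. This gives
\[
\E\Big[\ip{g_{(j)}}{x_{(j)}}+\frac{c\nu_j}2\|x_{(j)}\|^2\Big]\le cn\sigma^2w_j .
\]
The quantity $Y_j=\ip{g_{(j)}}{x_{(j)}}-\|g_{(j)}\|^2/(2tc)$ is at most $\ip{g_{(j)}}{x_{(j)}}$, and also at most $\frac{tc}2\|x_{(j)}\|^2$. Averaging these two bounds with weights $t/(t+\nu_j)$ and $\nu_j/(t+\nu_j)$ gives
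\[
Y_j\le\frac t{t+\nu_j}\Big[\ip{g_{(j)}}{x_{(j)}}+\frac{c\nu_j}2\|x_{(j)}\|^2\Big].
\]
Hence $\sum_j\E Y_j\le cn\sigma^2R(t)$. By \eqref{eq:pars}, $\sum_jY_j$ is the sum over $i$ of the right side of \eqref{eq:sec}. This proves the upper bound in \eqref{eq:smooth}. The choice $t=(m+M)/(2cd_{\min})$ gives \eqref{eq:smooth2}.

\emph{Lower bound.} Let $H=tcW$. Let $\xi^k$ be the run for the quadratics of Proposition \ref{pr:quad}, with the same fixed initial state and the same errors as $x^k$. By \eqref{eq:sec}, $\|h_ix_i^k-g_i^k\|\le h_i\|x_i^k\|$. By \eqref{eq:inc}, $\sum_{k\le K}\ip{g^k-H\xi^k}{x^k-\xi^k}\le0$. Therefore
\[
\sum_{k\le K}\|x^k-\xi^k\|_H^2\le\sum_{k\le K}\ip{Hx^k-g^k}{x^k-\xi^k}\le\sum_{k\le K}\|x^k\|_H\|x^k-\xi^k\|_H .
\]
The Cauchy--Schwarz and triangle inequalities give $\sum_{k\le K}\|\xi^k\|_W^2\le4\sum_{k\le K}\|x^k\|_W^2$. Take expectations, divide by $K$ and let $K\to\infty$. Proposition \ref{pr:quad} yields $n\sigma^2R(t)/(2t)\le4d_{\max}\MSE$. \hfill$\blacksquare$

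\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}

Take any $t$ such that $m<h_i<M_i$ for all $i$, where $h_i=tcd_i$. Let $\xi^k$ be a stationary run for the quadratics of Proposition \ref{pr:quad}, formed from $n$ independent copies of the scalar run. Let $\tau_i^2$ be the second moment of one coordinate of $\xi_i^k$. It does not depend on $n$, and it is positive by \eqref{eq:s}. By Proposition \ref{pr:quad},
\begin{equation}\label{eq:tau}
\sum_ih_i\tau_i^2=c\sigma^2Q(t)\ge\tfrac12c\sigma^2R(t).
\end{equation}
We construct objectives whose run stays close to a translate of $\xi^k$.

\emph{Construction.} Put $\beta_i=M_i-m$, $\gamma_i=(h_i-m)/\beta_i\in(0,1)$ and $z_i=\gamma_i(1-\gamma_i)\tau_i^2$. Choose $\zeta>0$ and $a_i>0$ such that
\begin{equation}\label{eq:zeta}
a_i(\zeta+a_i)=z_i\quad\text{for all }i,\qquad Nm\zeta=\sum_i\beta_ia_i .
\end{equation}
This is possible because the first equation defines $a_i$ as a positive, continuous, decreasing function of $\zeta\ge0$. With $n=p+1$, let
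\[
C_i=\{(a,v)\in\R\times\R^p:\gamma_i\tau_i\|v\|\le a_ia\},\qquad f_i=\frac m2\|\cdot\|^2+\frac{\beta_i}2\,\mathrm{dist}(\cdot,C_i)^2 .
\]
These functions satisfy Assumptions \ref{as:sc} and \ref{as:sm} with the given constants, and $\nabla f_i(0)=0$. For a unit vector $\omega\in\R^p$, write
\[
(\zeta,\tau_i\omega)=(\zeta+a_i,(1-\gamma_i)\tau_i\omega)+(-a_i,\gamma_i\tau_i\omega).
\]
By \eqref{eq:zeta}, the first summand lies in $C_i$ and is orthogonal to the second, which lies in the polar cone. So the first summand is the projection onto $C_i$. By homogeneity,
\begin{equation}\label{eq:grad}
\nabla f_i\big(\sqrt p\,(\zeta,\tau_i\omega)\big)=\sqrt p\,(m\zeta-\beta_ia_i,\ h_i\tau_i\omega).
\end{equation}

\emph{Comparison.} Define
\[
x_i'^k=\xi_i^k+\sqrt p\,(\zeta,0),\qquad g_i'^k=h_i\xi_i^k+\sqrt p\,(m\zeta-\beta_ia_i,0).
\]
The shift in $x'$ is the same at all nodes, so $L_-$ annihilates it. The shifts in $g'$ sum to zero by \eqref{eq:zeta}, so a constant shift of $q$ absorbs them. Thus $(x',g')$ solves \eqref{eq:lin}, with a square integrable initial state.

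Write $\xi_i^k=(\xi_{i,0}^k,v_i^k)$ and $v_i^k=\|v_i^k\|\omega$ with $\|\omega\|=1$, and put $\bar x_i=\sqrt p\,(\zeta,\tau_i\omega)$. By \eqref{eq:grad}, $g_i'^k-\nabla f_i(\bar x_i)=h_i(x_i'^k-\bar x_i)$. The residual $\rho^k=\nabla f(x'^k)-g'^k$ therefore satisfies
\[
\E\|\rho_i^k\|^2\le(M_i+h_i)^2\,\E\|x_i'^k-\bar x_i\|^2\le(M_i+h_i)^2\Big(\tau_i^2+\E\big|\|v_i^k\|^2-p\tau_i^2\big|\Big).
\]
The right side does not depend on $k$, and it is $o(p)$ by the law of large numbers in $L^1$.

Let $x^k$ be the true run for the $f_i$, with the same errors. Strong convexity and \eqref{eq:inc} give
\[
m\sum_{k\le K}\|x^k-x'^k\|^2\le|u^0-u'^0|^2+\sum_{k\le K}\|\rho^k\|\,\|x^k-x'^k\| .
\]
Hence $\limsup_K\frac1K\sum_{k\le K}\E\|x^k-x'^k\|^2\le m^{-2}\,\E\|\rho^1\|^2=o(p)$. Also $\E\|x'^k\|^2=p(N\zeta^2+\sum_i\tau_i^2)+O(\sqrt p)$. By Proposition \ref{pr:exist} and the triangle inequality, letting $p\to\infty$ gives
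\begin{equation}\label{eq:W}
\sigma^2\mathcal W\ge N\zeta^2+\sum_i\tau_i^2 .
\end{equation}

\emph{Part (a).} If $m=M$, the claim follows directly from Proposition \ref{pr:quad}. Otherwise take $h_i=h=(m+M)/2$, so that $\gamma_i=1/2$. By symmetry, all $\tau_i$ equal some $\tau$. Then \eqref{eq:zeta} gives $a_i=m\zeta/(M-m)$ and $\zeta^2=(M-m)^2\tau^2/(4mM)$. The right side of \eqref{eq:W} equals $\frac h{mM}Nh\tau^2$, and \eqref{eq:tau} proves the claim.

\emph{Parts (b) and (c).} Let $\bar z=\max_iz_i$. Since $a_i\le\bar z/\zeta$, we have $a_i\zeta=z_i\zeta/(\zeta+a_i)\ge z_i\zeta^2/(\zeta^2+\bar z)$. The second equation of \eqref{eq:zeta} then gives $Nm(\zeta^2+\bar z)\ge\sum_i\beta_iz_i$. So \eqref{eq:W} implies
\begin{equation}\label{eq:W2}
\sigma^2\mathcal W\ge\frac1m\sum_i(h_i-m)(1-\gamma_i)\tau_i^2+\sum_i\tau_i^2-N\bar z .
\end{equation}
In (b) we have $\gamma_i=1/2$ and $\bar z\le\sum_ih_i\tau_i^2/(4tcd_{\min})$. The right side of \eqref{eq:W2} is then at least
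\[
\frac1{2m}\Big(1-\frac{Nm}{2tcd_{\min}}\Big)\sum_ih_i\tau_i^2 .
\]
If the bracket is negative there is nothing to prove, and otherwise \eqref{eq:tau} gives the claim.

In (c), fix $t>m/(cd_{\min})$ and let $M\to\infty$. Then $\gamma_i\to0$ and $\bar z\to0$, so the right side of \eqref{eq:W2} tends to $\sum_ih_i\tau_i^2/m\ge c\sigma^2R(t)/(2m)$. Since $\mathcal W$ is nondecreasing in $M$ and $R(t)\to2E$ as $t\to\infty$, the claim follows. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, no. 1, 2011.
\bibitem{shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 7, 2014.
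\bibitem{schizas} I. D. Schizas, A. Ribeiro, and G. B. Giannakis, ``Consensus in ad hoc WSNs with noisy links, Part I: Distributed estimation of deterministic signals,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 1, 2008.
\bibitem{erseghe} T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, ``Fast consensus by the alternating direction multipliers method,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 11, 2011.
\bibitem{zhuchen} S. Zhu and B. Chen, ``Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers,'' arXiv:1502.01053.
\bibitem{zhuhong} S. Zhu, M. Hong, and B. Chen, ``Quantized consensus ADMM for multi-agent distributed optimization,'' arXiv:1510.08736.
\bibitem{li} Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, and P. K. Varshney, ``Robust decentralized learning using ADMM with unreliable agents,'' arXiv:1710.05241.
\bibitem{carnevale} G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, ``ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks,'' arXiv:2309.14142.
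\bibitem{han} B. Han, X. Du, K. H. Johansson, and A. I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074.
\bibitem{mls} L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, ``Analysis of distributed ADMM algorithm for consensus optimization in presence of node error,'' arXiv:1901.02436.
\bibitem{jo} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036.
\bibitem{mrj} H. Mohammadi, M. Razaviyayn, and M. R. Jovanovi\'c, ``Robustness of accelerated first-order algorithms for strongly convex optimization problems,'' arXiv:1905.11011.
\bibitem{ddb} A. Dieuleveut, A. Durmus, and F. Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' arXiv:1707.06386.
\bibitem{vmd} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021.
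\bibitem{hls} N. Hermer, D. R. Luke, and A. Sturm, ``Nonexpansive Markov operators and random function iterations for stochastic fixed point problems,'' arXiv:2205.15897.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, no. 1, 2016.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
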